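# Temporal Safe Beliefs beyond Bounded Depth: An Exact Characterisation over Kripke Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe beliefs describe answer sets through consistency and entailment in a monotonic logic. Cabalar, Diéguez, Fernández-Duque, Laferrière, Schaub and Stéphan proved that temporal safe beliefs agree with temporal equilibrium models whenever this logic lies between temporal here-and-there (THT) and the logic of persistent frames of some fixed finite depth. They left open what happens over weaker logics.

We determine, among all logics of intuitionistic temporal Kripke frames, exactly when the agreement holds. For theories with finitely many atoms, it holds if and only if the logic is contained in THT and contains two explicit shift axioms. For arbitrary theories, one further condition is necessary and sufficient: no frame of the logic has an infinite ascending chain. The agreement fails, for a formula with one atom, in the logics of all expanding and of all persistent frames and in real-valued Gödel temporal logic. For temporal logic programs, it holds over every class of frames that includes the THT frame.

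## 1 Introduction

Equilibrium logic (Pearce 2006) obtains the answer sets of a theory by minimising over its models in the logic of here-and-there. Temporal equilibrium logic (Aguado et al. 2013) does the same for infinite traces, starting from temporal here-and-there (THT; Balbiani and Diéguez 2016). In both settings one can ask how much of the monotonic logic is really needed.

For finite propositional theories, Osorio et al. (2005) answered this question by means of *safe beliefs*. One guesses a set of atoms, assumes their double negations and the negations of all other atoms, and checks that the result is consistent and entails the guess. Every logic between intuitionistic logic and here-and-there accepts the same guesses, namely the answer sets.

Cabalar et al. (2026) introduced temporal safe beliefs. Their main theorem shows that these are the temporal equilibrium models whenever $\mathrm{ITL}^{\mathrm{BD}_n}\subseteq X\subseteq\mathrm{THT}$. Here $X$ is the underlying logic and $\mathrm{ITL}^{\mathrm{BD}_n}$ is the logic of persistent frames of depth at most $n$. To our knowledge this is the strongest earlier result. They ask whether it extends to the logics $\mathrm{ITL}^e$ and $\mathrm{ITL}^p$ of expanding and persistent frames (Balbiani et al. 2020), or to real-valued Gödel temporal logic (Aguilera et al. 2025).

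In this paper, we replace their sufficient condition by a necessary and sufficient one. There are two obstacles.

First, their proof is an induction on depth, whereas a general frame need not have any maximal worlds. We maximise over finitely many formulas at a single instant, and use an axiom to do so at all instants at once.

Second, without persistence, new worlds can appear as time passes. We prove a contraction lemma that accommodates them.

The axioms we need are

$$
\begin{aligned}
\mathbf{dns}&:=\ \Box\neg\neg p\to\neg\neg\Box p,\\
\mathbf{ps}&:=\ \big(\Box\neg\neg q\wedge\Box((p\to\Box q)\to p)\big)\to\big((\Box p\to\Box q)\to\Box p\big).
\end{aligned}
$$

Let $\mathrm{SB}$ be the logic of all frames validating both, and let $X$ be the logic of any class of intuitionistic temporal frames. Our main result, Theorem 3, says the following.

- The $X$-safe beliefs are the temporal equilibrium models for all theories with finitely many atoms if and only if $\mathrm{SB}\subseteq X\subseteq\mathrm{THT}$.
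- The same holds for all theories if and only if, in addition, no frame of $X$ has an infinite ascending chain.
- If $X$ extends $\mathrm{ITL}^p$, the two axioms can be replaced by the single axiom $\mathbf{cas}:=\Box((p\to\Box p)\to p)\to\Box p$.

The logic $\mathrm{SB}$ does not require persistence, and its propositional fragment is intuitionistic logic. Even for arbitrary theories, the theorem covers a logic with non-persistent frames and a logic with no bound on depth.

The axioms have first-order ancestors. The formula $\mathbf{dns}$ is a temporal form of the double negation shift (Kuroda 1951). The formula $\mathbf{ps}$ is a guarded temporal form of the shift principle for the Peirce translation (Escardó and Oliva 2010). The formula $\mathbf{cas}$ is an analogue of Casari's schema, whose connection with scatteredness and ascending chains is well known (see Esakia et al. 2000). Infinite chains of here-and-there models are also known to affect uniform equivalence of programs (Eiter et al. 2007).

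Section 2 fixes the definitions, and Section 3 proves the contraction lemma. Section 4 contains the characterisations. Section 5 gives examples, answers the question of Cabalar et al., and treats temporal logic programs. Two verifications are placed in the appendix.

## 2 Intuitionistic Temporal Logics and Safe Beliefs

### 2.1 Frames and Logics

Fix a countably infinite set $\mathbb P$ of atoms. Formulas are built from atoms and $\bot$ using $\wedge,\vee,\to,\bigcirc,\mathsf U,\mathsf R$. We abbreviate $\neg\varphi:=\varphi\to\bot$, $\top:=\neg\bot$, $\Box\varphi:=\bot\,\mathsf R\,\varphi$ and $\Diamond\varphi:=\top\,\mathsf U\,\varphi$. A *theory* is any set of formulas, and a formula is identified with its singleton.

A *frame*, also called an expanding frame, is a triple $(W,\preccurlyeq,S)$ in which $(W,\preccurlyeq)$ is a non-empty poset and $S:W\to W$ is order preserving. We write $\prec$ for the strict order. A frame is

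- *persistent* if $S(w)\preccurlyeq u$ implies $u=S(t)$ for some $t\succcurlyeq w$;
- of *depth at most $n$* if no chain has more than $n$ worlds;
- *Noetherian* if it has no infinite chain $w_0\prec w_1\prec\cdots$, or equivalently, if every non-empty set of worlds has a maximal element.

A *model* adds an order-preserving valuation $V:W\to2^{\mathbb P}$. An atom $p$ holds at $w$ if $p\in V(w)$, and $\bot,\wedge,\vee$ are evaluated locally. Moreover:

- $w\models\varphi\to\psi$ iff every $v\succcurlyeq w$ satisfying $\varphi$ satisfies $\psi$;
- $w\models\bigcirc\varphi$ iff $S(w)\models\varphi$;
- $w\models\varphi\,\mathsf U\,\psi$ iff, for some $k\ge0$, $S^k(w)\models\psi$ and $S^j(w)\models\varphi$ for all $j<k$;
- $w\models\varphi\,\mathsf R\,\psi$ iff, for all $k\ge0$, $S^k(w)\models\psi$ or $S^j(w)\models\varphi$ for some $j<k$.

Truth is preserved upwards along $\preccurlyeq$. A formula is *valid* on a frame if it holds at every world under every valuation. Validity on a frame is closed under substitution.

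Let $\mathcal C$ be a class of frames. A theory is $\mathcal C$-*consistent* if it holds at some world of some model on a frame in $\mathcal C$. We write $\Gamma\models_{\mathcal C}\Delta$ if every such world satisfying $\Gamma$ satisfies all of $\Delta$.

By a *logic* we always mean the set $X$ of formulas valid on some class of frames. An $X$-*frame* is any frame validating $X$, and consistency and entailment in $X$ refer to the class of all $X$-frames. An axiomatic system interpreted over its frames is covered by passing to the logic of those frames.

The logics of all frames, of persistent frames, and of persistent frames of depth at most $n$ are $\mathrm{ITL}^e$, $\mathrm{ITL}^p$ and $\mathrm{ITL}^{\mathrm{BD}_n}$. They have no frames other than the intended ones. Indeed, depth at most $n$ is defined by $\mathbf{bd}_n$, where $\mathbf{bd}_1:=p_1\vee\neg p_1$ and $\mathbf{bd}_{n+1}:=p_{n+1}\vee(p_{n+1}\to\mathbf{bd}_n)$ (Chagrov and Zakharyaschev 1997). Persistent frames validate $(\bigcirc p\to\bigcirc q)\to\bigcirc(p\to q)$ (Balbiani et al. 2020). If $w,u$ violate persistence, this formula fails at $w$ when $p$ holds exactly on $\{x\mid x\succcurlyeq u\}$ and $q$ exactly on $\{x\mid x\succ u\}$.

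The following is immediate from the clause for implication.

**Observation 1.** The formula $(\alpha\to\psi)\to\alpha$ implies $\neg\neg\alpha$. It holds throughout a model if every world falsifying $\alpha$ lies below a world that satisfies $\alpha$ and falsifies $\psi$.

### 2.2 Temporal Equilibrium Logic

The *THT frame* has worlds $\mathbb N\times\{0,1\}$ and successor $S(i,h)=(i+1,h)$. Its only strict inequalities are $(i,0)\prec(i,1)$. Its logic is $\mathrm{THT}$, so $X\subseteq\mathrm{THT}$ means that the THT frame is an $X$-frame.

For $A\subseteq\mathbb P$, let $A^\circ:=\{\bigcirc^ip\mid p\in A,\ i\ge0\}$. For $T\subseteq\mathbb P^\circ$, let $T_i:=\{p\mid\bigcirc^ip\in T\}$. Given $H\subseteq T\subseteq\mathbb P^\circ$, the model $\langle H,T\rangle$ on the THT frame has $V(i,0)=H_i$ and $V(i,1)=T_i$. We write $\langle H,T\rangle\models\Gamma$ if $\Gamma$ holds at $(0,0)$.

**Definition 1.** A set $T\subseteq\mathbb P^\circ$ is a *temporal equilibrium model* of $\Gamma$ if $\langle T,T\rangle\models\Gamma$ and $\langle H,T\rangle\not\models\Gamma$ for all $H\subsetneq T$. The set of these models is $\mathrm{Eq}(\Gamma)$.

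If all atoms of $\Gamma$ belong to $A$ and $T\in\mathrm{Eq}(\Gamma)$, then $T\subseteq A^\circ$, since $\langle T\cap A^\circ,T\rangle\models\Gamma$.

### 2.3 Temporal Safe Beliefs

For $T\subseteq\mathbb P^\circ$, put

$$B(T):=\{\bigcirc^i\neg\neg p\mid i\ge 0,\ p\in T_i\}\cup\{\bigcirc^i\neg p\mid i\ge 0,\ p\notin T_i\}.$$

**Definition 2** (after Cabalar et al. 2026). The set $T$ is a $\mathcal C$-*safe belief* of $\Gamma$ if $\Gamma\cup B(T)$ is $\mathcal C$-consistent and $\Gamma\cup B(T)\models_{\mathcal C}T$. We write $\mathrm{Safe}_{\mathcal C}(\Gamma)$ for the set of these beliefs, and $\mathrm{Safe}_X(\Gamma)$ when $\mathcal C$ is the class of $X$-frames.

The result we improve is the following. Our proofs do not use it.

**Theorem 1** (Cabalar et al. 2026). *If $\mathrm{ITL}^{\mathrm{BD}_n}\subseteq X\subseteq\mathrm{THT}$ for some $n$, then $\mathrm{Safe}_X(\Gamma)=\mathrm{Eq}(\Gamma)$ for every theory $\Gamma$.*

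## 3 Contraction over Arbitrary Frames

Call a world of a model *total* if it satisfies $\Box(p\vee\neg p)$ for every atom $p$. The set of total worlds is closed upwards and under $S$.

**Observation 2.** Suppose that $w\models B(T)$ and $x\succcurlyeq S^i(w)$. Then $x$ satisfies $\neg p$ for $p\notin T_i$ and $\neg\neg p$ for $p\in T_i$. Hence $V(x)\subseteq T_i$, with equality if and only if $x\models p\vee\neg p$ for all $p$. In particular, $w\models T$ if and only if $w$ is total.

The next lemma adapts the contraction argument of Cabalar et al. (2026). It makes no assumption on the frame.

**Lemma 1** (Contraction). *Let $v\models B(T)$, write $v_i:=S^i(v)$, and define $H$ by $H_i:=V(v_i)$. Suppose that, for every $i$ and every non-total $x\succcurlyeq v_i$,*

- *(a) $V(x)=V(v_i)$;*
- *(b) if $S(x)$ is total, then $v_{i+1}$ is total;*
- *(c) some $y\succcurlyeq x$ is total.*

*Then $v\models\varphi$ if and only if $\langle H,T\rangle\models\varphi$, for every formula $\varphi$.*

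*Proof.* By Observation 2, $H\subseteq T$. Define a relation $Z$ by

$$
\begin{aligned}
x\,Z\,(i,1)&\iff x\succcurlyeq v_i\text{ and }x\text{ is total},\\
x\,Z\,(i,0)&\iff x\succcurlyeq v_i\text{ and }(x\text{ is non-total or }v_i\text{ is total}).
\end{aligned}
$$

Then $v\,Z\,(0,0)$. We check four properties of any pair $x\,Z\,(i,h)$.

1. *The two worlds satisfy the same atoms.* If $x$ is non-total, then $h=0$ and (a) applies. If $x$ is total, then $V(x)=T_i$. If moreover $h=0$, then $v_i$ is total, so $H_i=T_i$.
2. *$S(x)\,Z\,(i+1,h)$.* We have $S(x)\succcurlyeq v_{i+1}$. If $h=1$ or $v_i$ is total, the claim follows because $S$ preserves totality. Otherwise $x$ is non-total, and the claim is (b).
3. *If $y\succcurlyeq x$, then $y\,Z\,(i,h')$ for some $h'\ge h$.* If $y$ is total, take $h'=1$. Otherwise $x$ is non-total too, so $h=0$, and we take $h'=0$.
4. *If $h'\ge h$, then $y\,Z\,(i,h')$ for some $y\succcurlyeq x$.* If $h'=h$ or $x$ is total, take $y=x$. Otherwise use (c).

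By induction on formulas, related worlds satisfy the same formulas. Properties 3 and 4 handle implication. Property 2 gives $S^k(x)\,Z\,(i+k,h)$ for all $k$, which handles $\bigcirc$, $\mathsf U$ and $\mathsf R$. ∎

**Definition 3.** A frame is *faithful for* $\Gamma$ if, for every $T\in\mathrm{Eq}(\Gamma)$ and every valuation on the frame, each world satisfying $\Gamma\cup B(T)$ satisfies $T$.

**Lemma 2.** *Let $\mathcal C$ contain the THT frame. Then $\mathrm{Safe}_{\mathcal C}(\Gamma)\subseteq\mathrm{Eq}(\Gamma)$, with equality if and only if every frame in $\mathcal C$ is faithful for $\Gamma$.*

*Proof.* Let $T$ be $\mathcal C$-safe, and take a world $v\models\Gamma\cup B(T)$ on a frame in $\mathcal C$. Then $v\models T$, so $v$ is total. The hypotheses of Lemma 1 hold vacuously, and we obtain $\langle T,T\rangle\models\Gamma$. Every model $\langle H,T\rangle$ satisfies $B(T)$. If it also satisfies $\Gamma$, it satisfies $T$ by safety, so $H=T$. Thus $T\in\mathrm{Eq}(\Gamma)$.

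If $T\in\mathrm{Eq}(\Gamma)$, then $\langle T,T\rangle$ witnesses the consistency of $\Gamma\cup B(T)$. So $T$ is safe exactly when $\Gamma\cup B(T)\models_{\mathcal C}T$. ∎

Four theories will serve to test faithfulness. When we define a countermodel, atoms that are not mentioned are false everywhere.

**Lemma 3.** *Each theory below has the indicated temporal equilibrium model.*

| Theory | Model |
|---|---|
| $\gamma_0:=\Box((p\to\Box p)\to p)$ | $\{p\}^\circ$ |
| $\gamma_1:=\neg\neg\Box p\to\Box p$ | $\{p\}^\circ$ |
| $\gamma_2:=\Box((p\to\Box q)\to p)\wedge(\Box p\to\Box q)$ | $\{p,q\}^\circ$ |
| $\Gamma_\infty:=\{\Box((p_n\to p_{n+1})\to p_n) : n\ge0\}$ | $\{p_n : n\ge0\}^\circ$ |

*Proof.* Let $T$ be the indicated set. The model $\langle T,T\rangle$ satisfies the theory, since all consequents are true in it. Suppose that $\langle H,T\rangle$ satisfies the theory as well.

If $r$ is an atom outside $H_i$ and $(i,1)\models\psi$, then $(i,0)\models r\to\psi$, so $(i,0)\not\models(r\to\psi)\to r$. This gives $H=T$ for $\gamma_0$ and $\Gamma_\infty$. For $\gamma_2$ it gives $\langle H,T\rangle\models\Box p$, and the second conjunct then gives $\Box q$. For $\gamma_1$, the antecedent holds at $(0,0)$, hence so does $\Box p$. ∎

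## 4 Two Characterisations of the Monotonic Basis

### 4.1 Theories with Finitely Many Atoms

For a finite non-empty set $A$ of atoms, put

$$\varepsilon_A:=\bigwedge_{p\in A}(p\vee\neg p),\qquad\tau_A:=\Box\varepsilon_A.$$

The formula $\neg\neg\varepsilon_A$ is an intuitionistic tautology, so $\Box\neg\neg\varepsilon_A$ is valid on every frame.

**Proposition 1.** *For any frame, the following are equivalent:*

1. *it is faithful for every theory with finitely many atoms;*
2. *it is faithful for $\gamma_1$ and for $\gamma_2$;*
3. *it validates $\mathbf{dns}$ and $\mathbf{ps}$.*

*Proof.* Clearly 1 implies 2.

Assume 2. If $\mathbf{dns}$ fails, some world satisfies $\Box\neg\neg p\wedge\neg\Box p$ under some valuation of $p$. That world satisfies $\gamma_1$ and $B(\{p\}^\circ)$ but not $\{p\}^\circ$. If $\mathbf{ps}$ fails, some world satisfies $\Box\neg\neg q\wedge\gamma_2$ but not $\Box p$, under some valuation of $p,q$. By Observation 1 it satisfies $\Box\neg\neg p$, so it satisfies $B(\{p,q\}^\circ)$ but not $\{p,q\}^\circ$. In view of Lemma 3, both cases contradict 2. Hence 3 holds.

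Assume 3. Let $A$ be a finite non-empty set containing the atoms of $\Gamma$, let $T\in\mathrm{Eq}(\Gamma)$, and let $w\models\Gamma\cup B(T)$. Write $\tau:=\tau_A$. Since $T\subseteq A^\circ$, atoms outside $A$ are false at every world $x\succcurlyeq S^i(w)$, for every $i$. Such a world is therefore total if and only if it satisfies $\tau$. Suppose, for a contradiction, that $w\not\models T$. By Observation 2, $w\not\models\tau$.

Define

$$\Phi:=A\cup\{\bigcirc\tau\},\qquad\sigma:=\bigwedge_{\alpha\in\Phi}\big(\alpha\vee(\alpha\to\tau)\big).$$

*Step 1: $(\sigma\to\tau)\to\sigma$ holds throughout the model.* Let $x\not\models\sigma$. Since $\tau$ implies $\sigma$, we have $x\not\models\tau$. Among the worlds $y\succcurlyeq x$ that falsify $\tau$, choose one satisfying as many members of the finite set $\Phi$ as possible. Suppose that $\alpha\in\Phi$ fails at $y$. Any $z\succcurlyeq y$ satisfying $\alpha$ satisfies more members of $\Phi$ than $y$ does, and so satisfies $\tau$. Thus $y\models\alpha\to\tau$. It follows that $y\models\sigma$ and $y\not\models\tau$, and Observation 1 applies.

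*Step 2: some $v\succcurlyeq w$ satisfies $\Box\sigma$ and falsifies $\tau$.* Substitute $\sigma$ for $p$ and $\varepsilon_A$ for $q$ in $\mathbf{ps}$. The antecedent holds by Step 1, so

$$w\models(\Box\sigma\to\tau)\to\Box\sigma.$$

If $w$ satisfied $\Box\sigma\to\tau$, it would satisfy $\Box\sigma$ and then $\tau$. Hence $w\not\models\Box\sigma\to\tau$, which provides $v$.

*Step 3: Lemma 1 applies to $v$.* We have $v\models\Gamma\cup B(T)$. Let $x\succcurlyeq v_i$ be non-total, so that $x\not\models\tau$. If $\alpha\in\Phi$ holds at $x$, then $v_i\not\models\alpha\to\tau$. As $v_i\models\sigma$, we get $v_i\models\alpha$. Taking $\alpha\in A$ gives (a), and taking $\alpha=\bigcirc\tau$ gives (b). Finally, $\mathbf{dns}$ with $\varepsilon_A$ in place of $p$ yields $x\models\neg\neg\tau$, which gives (c).

Consequently $\langle H,T\rangle\models\Gamma$, where $H_i=V(v_i)$. Since $v$ is non-total, $H\ne T$. This contradicts $T\in\mathrm{Eq}(\Gamma)$. ∎

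**Lemma 4.** *A persistent frame validates $\mathbf{dns}$ and $\mathbf{ps}$ if and only if it validates $\mathbf{cas}$.*

*Proof.* Note that $\mathbf{cas}$ is $\gamma_0\to\Box p$. Since $\gamma_0$ implies $\Box\neg\neg p$, we obtain $\mathbf{cas}$ from $\mathbf{ps}$ by substituting $p$ for $q$.

Conversely, assume that $\mathbf{cas}$ is valid. It suffices to prove that $\gamma_2\to\Box p$ is valid. Indeed, this formula implies $\mathbf{ps}$. With $\bot$ in place of $q$, it is equivalent to $(\Box\neg\neg p\wedge\neg\Box p)\to\Box p$, and thus to $\mathbf{dns}$.

Let $w\models\gamma_2$. We show by induction that $S^i(w)\models\Box p\to\Box q$ for all $i$. The case $i=0$ is given. Let $u\succcurlyeq S^{i+1}(w)$ satisfy $\Box p$. By persistence, $u=S(t)$ for some $t\succcurlyeq S^i(w)$. Since $t\models\bigcirc\Box p$, we have $t\models p\to\Box p$, so $t\models p\to\Box q$ by the induction hypothesis. The first conjunct of $\gamma_2$ gives $t\models p$. Hence $t\models\Box q$, and so $u\models\Box q$.

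Thus $p\to\Box p$ implies $p\to\Box q$, and therefore $p$, at every world above any $S^i(w)$. So $w\models\gamma_0$, and $\mathbf{cas}$ gives $w\models\Box p$. ∎

### 4.2 Arbitrary Theories

**Definition 4.** A frame is *weakly persistent* if

- **(W1)** $S$ maps maximal worlds to maximal worlds, and
- **(W2)** whenever $S(w)\prec u$ and $u$ is not maximal, there are $t\succ w$ and $k\ge0$ with $S^k(t)\preccurlyeq u$.

Persistent frames are weakly persistent, because in them $S(w)\prec u$ yields $t\succ w$ with $S(t)=u$.

**Proposition 2.** *For any frame, the following are equivalent:*

1. *it is faithful for every theory;*
2. *it is Noetherian and validates $\mathbf{dns}$ and $\mathbf{ps}$;*
3. *it is Noetherian and weakly persistent.*

*Proof.* Assume 1. The axioms are valid by Proposition 1. Suppose that $w_0\prec w_1\prec\cdots$, and make $p_n$ false exactly on $\{x\mid x\preccurlyeq w_n\}$. A world falsifying $p_n$ lies below $w_{n+1}$, which satisfies $p_n$ and falsifies $p_{n+1}$. By Observation 1, $w_0$ satisfies $\Gamma_\infty\cup B(T)$ for $T=\{p_n\mid n\ge0\}^\circ$. But $w_0\not\models p_0$, which by Lemma 3 contradicts faithfulness. Hence 2 holds.

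Assume 2. If (W1) fails, there is a maximal $w$ with $S(w)\prec u$ for some $u$. Make $p$ false exactly on $\{x\mid x\preccurlyeq S(w)\}$. All these worlds lie below $u$, so $\neg\neg p$ holds everywhere. The maximal world $w$ falsifies $\Box p$ and hence satisfies $\neg\Box p$. This refutes $\mathbf{dns}$.

If (W2) fails for $w,u$, make $p$ false exactly on $\{x\mid x\prec u\}$ and $q$ false exactly on $\{x\mid x\preccurlyeq u\}$. Since $u$ is not maximal, $\neg\neg q$ holds everywhere. Since $u\models p$ and $u\not\models\Box q$, Observation 1 shows that $(p\to\Box q)\to p$ holds everywhere. Now $w\not\models\Box p$ because $S(w)\prec u$, while every $t\succ w$ satisfies $\Box q$ by the failure of (W2). So $w\models\Box p\to\Box q$, and $\mathbf{ps}$ fails at $w$. Hence 3 holds.

Assume 3. Let $T\in\mathrm{Eq}(\Gamma)$ and $w\models\Gamma\cup B(T)$, and suppose that $w$ is non-total. Choose $v$ maximal among the non-total worlds above $w$, and put $v_i:=S^i(v)$. We claim that

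$$\text{every }u\succ v_i\text{ is total, for all }i\ge0.$$

For $i=0$ this is the choice of $v$. Suppose that the claim holds for $i$ and that $u\succ S(v_i)$ is non-total. By (W1), all maximal worlds are total, so $u$ is not maximal. By (W2), $S^k(t)\preccurlyeq u$ for some $t\succ v_i$ and some $k$. Then $t$ is total, hence so is $u$, a contradiction.

By the claim, a non-total $x\succcurlyeq v_i$ must equal $v_i$, so (a) and (b) of Lemma 1 hold. Condition (c) holds because every world lies below a maximal one. Thus $\langle H,T\rangle\models\Gamma$, where $H_i=V(v_i)$, and $H\ne T$ because $v$ is non-total. This contradicts $T\in\mathrm{Eq}(\Gamma)$. So $w$ is total, and $w\models T$. ∎

Together with Lemma 2, this identifies the largest class of frames over which safe beliefs and equilibrium models always agree.

**Theorem 2.** *Let $\mathcal C$ be a class of frames containing the THT frame. Then $\mathrm{Safe}_{\mathcal C}(\Gamma)=\mathrm{Eq}(\Gamma)$ for every theory $\Gamma$ if and only if every frame in $\mathcal C$ is Noetherian and weakly persistent.*

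### 4.3 From Frames to Logics

It remains to show that the upper bound THT is also forced.

**Lemma 5.** *If $X$ is a logic and $\mathrm{Safe}_X(\varphi)=\mathrm{Eq}(\varphi)$ for every formula $\varphi$, then $X\subseteq\mathrm{THT}$.*

*Proof.* Suppose that $\theta\in X\setminus\mathrm{THT}$, and let $A$ be a finite non-empty set containing its atoms. By monotonicity, $\theta$ fails at some world $(i,0)$ of a THT model. Shifting time and discarding the other atoms, we find $H\subseteq T\subseteq A^\circ$ with $\langle H,T\rangle\not\models\theta$. Note that $\langle H',T\rangle\models\tau_A$ if and only if $H'=T$.

If $\langle T,T\rangle\not\models\theta$, then $T\in\mathrm{Eq}(\tau_A\wedge\neg\theta)$. But this formula is $X$-inconsistent, so it has no $X$-safe belief.

Otherwise $H\ne T$. We have $\langle H,T\rangle\models\theta\to\tau_A$, since $\theta$ fails at $(0,0)$ and $\tau_A$ holds at $(0,1)$. So $T$ belongs to $\mathrm{Eq}(\tau_A)$ but not to $\mathrm{Eq}(\theta\to\tau_A)$. These two formulas are equivalent on $X$-frames, and so have the same $X$-safe beliefs.

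Both cases contradict the hypothesis. ∎

Recall that $\mathrm{SB}$ is the logic of all frames validating $\mathbf{dns}$ and $\mathbf{ps}$. A logic contains $\mathrm{SB}$ if and only if all its frames validate these two formulas. By Proposition 2, $\mathrm{SB}\subseteq\mathrm{THT}$.

**Theorem 3.** *Let $X$ be the logic of any class of frames.*

1. *The following are equivalent:*
   - *(i) $\mathrm{Safe}_X(\varphi)=\mathrm{Eq}(\varphi)$ for every formula $\varphi$;*
   - *(ii) $\mathrm{Safe}_X(\Gamma)=\mathrm{Eq}(\Gamma)$ for every theory $\Gamma$ with finitely many atoms;*
   - *(iii) $\mathrm{SB}\subseteq X\subseteq\mathrm{THT}$.*
2. *$\mathrm{Safe}_X(\Gamma)=\mathrm{Eq}(\Gamma)$ for every theory $\Gamma$ if and only if $\mathrm{SB}\subseteq X\subseteq\mathrm{THT}$ and every $X$-frame is Noetherian.*
3. *If $\mathrm{ITL}^p\subseteq X$, then $\mathrm{SB}\subseteq X$ if and only if $\mathbf{cas}\in X$.*

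*Proof.* By Lemma 5, every condition in items 1 and 2 implies $X\subseteq\mathrm{THT}$, so we may assume this inclusion when proving them. By Lemma 2, $\mathrm{Safe}_X(\Gamma)=\mathrm{Eq}(\Gamma)$ then holds exactly when all $X$-frames are faithful for $\Gamma$. Item 1 follows from Proposition 1, and item 2 from Proposition 2. Item 3 follows from Lemma 4, since all $\mathrm{ITL}^p$-frames are persistent. ∎

Theorem 1 is the special case of item 2 in which all $X$-frames are persistent and of depth at most $n$.

## 5 Applications

### 5.1 Logics outside the Bounded-Depth Intervals

By Theorem 3, $\mathrm{SB}$ is the weakest logic that gives the equilibrium models of all theories with finitely many atoms. Every poset, with the identity as $S$, is an $\mathrm{SB}$-frame: there $\Box\varphi$ is equivalent to $\varphi$, and both axioms become trivial. So the propositional fragment of $\mathrm{SB}$ is exactly intuitionistic logic.

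Theorem 3 also goes strictly beyond Theorem 1 for arbitrary theories.

**Proposition 3.** *Consider the logics $X$ such that $\mathrm{Safe}_X(\Gamma)=\mathrm{Eq}(\Gamma)$ for every theory $\Gamma$.*

1. *One of them does not contain $\mathrm{ITL}^p$.*
2. *One of them contains $\mathrm{ITL}^p$ but none of the formulas $\mathbf{bd}_n$.*
3. *There is no weakest one.*

The proof is in the appendix.

Two auxiliary claims of Cabalar et al. (2026) need qualification, although Theorem 1 is unaffected.

First, their propositional Lemma 7 fails for theories with infinitely many atoms. The theory $\{(p_n\to p_{n+1})\to p_n\mid n\ge0\}$ has the equilibrium model $\{p_n\mid n\ge0\}$. The chain $\mathbb N$ with $V(j)=\{p_n\mid n<j\}$ shows that this set is not an intuitionistic safe belief.

Second, the condition $X\subseteq\mathrm{THT}$ does not follow from $X$ being a proper intermediate temporal logic. Identifying $(i,0)$ with $(i,1)$ for all $i\ge1$ in the THT frame gives a non-classical persistent frame of depth 2. It validates $\bigcirc(p\vee\neg p)$, which is not in THT.

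### 5.2 Expanding, Persistent and Gödel Temporal Logics

Let $G\subseteq[0,1]$ be a closed set containing $0$, $1$ and at least one other value. A $G$-valuation assigns a value $e_i(p)\in G$ to each atom $p$ and time $i$. It extends to formulas as follows. The connectives $\bot,\wedge,\vee$ are interpreted by $0,\min,\max$. An implication from value $a$ to value $b$ has value $1$ if $a\le b$, and value $b$ otherwise. Finally, $e_i(\bigcirc\varphi)=e_{i+1}(\varphi)$ and

$$
\begin{aligned}
e_i(\varphi\,\mathsf U\,\psi)&=\sup_{k\ge i}\,\min\big(\{e_k(\psi)\}\cup\{e_j(\varphi)\mid i\le j<k\}\big),\\
e_i(\varphi\,\mathsf R\,\psi)&=\inf_{k\ge i}\,\max\big(\{e_k(\psi)\}\cup\{e_j(\varphi)\mid i\le j<k\}\big).
\end{aligned}
$$

A valuation satisfies a theory if all its members have value $1$ at time $0$. This defines consistency, entailment and $\mathrm{Safe}_G$. The case $G=[0,1]$ is real-valued Gödel temporal logic, denoted by GTL.

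**Proposition 4.** *If $G$ is well-ordered by $<$, then $\mathrm{Safe}_G(\Gamma)=\mathrm{Eq}(\Gamma)$ for every theory $\Gamma$. Otherwise the equality fails for $\gamma_0$.*

*Proof.* Fix $g\in G\setminus\{0,1\}$. THT models correspond to valuations in $\{0,g,1\}$: a formula has value $1$ at time $i$ if it holds at $(i,0)$, and value $g$ if it holds only at $(i,1)$. A valuation satisfying $B(T)\cup T$ is the one corresponding to $\langle T,T\rangle$. As in Lemma 2, it follows that $\mathrm{Safe}_G(\Gamma)\subseteq\mathrm{Eq}(\Gamma)$, and that every equilibrium model meets the consistency condition.

Suppose that $G$ is well-ordered. We use a threshold construction like that of Aguilera et al. (2025). Take worlds $\mathbb N\times(G\setminus\{1\})$, with $S(i,c)=(i+1,c)$, and with $(i,c)\preccurlyeq(j,d)$ iff $i=j$ and $d\le c$. This frame is persistent and Noetherian. Given a valuation $e$, make $p$ true at $(i,c)$ iff $e_i(p)>c$. By induction on $\varphi$,

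$$(i,c)\models\varphi\iff e_i(\varphi)>c.$$

The case of $\mathsf R$ uses the fact that infima in $G$ are attained. For an implication from value $a$ to value $b$, both sides are true if $a\le b$ or $b>c$. Otherwise both are false, as witnessed by the world $(i,b)$. The other cases are immediate.

If $T\in\mathrm{Eq}(\Gamma)$ and $e$ satisfies $\Gamma\cup B(T)$, then so does every world $(0,c)$. By Proposition 2, all these worlds satisfy $T$. Hence $e$ satisfies $T$.

If $G$ is not well-ordered, choose $1>c_0>c_1>\cdots$ in $G$ and set $e_i(p):=c_i$. At every time $i$, the formula $p\to\Box p$ has value $\inf_jc_j<c_i$. So $e$ satisfies $\gamma_0$ and $B(\{p\}^\circ)$, but not $p$. ∎

We can now answer the question of Cabalar et al. (2026).

**Proposition 5.** *The logics $\mathrm{ITL}^e$, $\mathrm{ITL}^p$, GTL and THT give four different notions of safe belief. The table records whether $T$ is safe for the given formula.*

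| Formula | $T$ | $\mathrm{ITL}^e$ | $\mathrm{ITL}^p$ | GTL | THT |
|---|---|---|---|---|---|
| $\neg\neg\bigcirc p\to\bigcirc p$ | $\{\bigcirc p\}$ | no | yes | yes | yes |
| $\Box((p\to q)\vee(q\to p))\to\Box(p\wedge q)$ | $\{p,q\}^\circ$ | no | no | yes | yes |
| $\gamma_0$ | $\{p\}^\circ$ | no | no | no | yes |

The proof is in the appendix.

### 5.3 Temporal Logic Programs

Restricting the theory removes the need for any condition on the frames. Define *flat formulas* $\alpha$ and *rules* $\rho$ by

$$
\begin{aligned}
\alpha&::=\bot\mid\top\mid p\mid\neg p\mid\neg\neg p\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\bigcirc\alpha\mid\alpha\,\mathsf U\,\alpha\mid\alpha\,\mathsf R\,\alpha,\\
\rho&::=\alpha\mid\alpha\to\rho\mid\rho\wedge\rho\mid\bigcirc\rho\mid\Box\rho.
\end{aligned}
$$

A *temporal logic program* is a possibly infinite set of rules. This includes the normal form of Cabalar (2010), provided that $\neg\bigcirc p$ is written in its THT-equivalent form $\bigcirc\neg p$.

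**Theorem 4.** *If $\Gamma$ is a temporal logic program and $\mathcal C$ contains the THT frame, then $\mathrm{Safe}_{\mathcal C}(\Gamma)=\mathrm{Eq}(\Gamma)$. In particular, this holds for every logic between $\mathrm{ITL}^e$ and $\mathrm{THT}$.*

*Proof.* By Lemma 2, it suffices to show that every frame is faithful for $\Gamma$. Let $T\in\mathrm{Eq}(\Gamma)$ and $w\models\Gamma\cup B(T)$. Put $w_i:=S^i(w)$ and $H_i:=V(w_i)$, and consider $\langle H,T\rangle$.

For flat $\alpha$, we have $w_i\models\alpha$ iff $(i,0)\models\alpha$. For $\neg p$ and $\neg\neg p$ this follows from Observation 2, and the rest is a direct induction.

Next, a rule that holds at both $w_i$ and $(i,1)$ holds at $(i,0)$. We argue by induction on the rule, for all $i$ at once. The only case that is not immediate is $\alpha\to\rho$. If $(i,0)\models\alpha$, then $\alpha$ holds at $w_i$ and at $(i,1)$. Hence $\rho$ holds at both, and so at $(i,0)$ by the induction hypothesis. Since the implication also holds at $(i,1)$, it holds at $(i,0)$.

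As $\langle T,T\rangle\models\Gamma$, the world $(0,1)$ satisfies $\Gamma$. Thus $\langle H,T\rangle\models\Gamma$, so $H=T$ and $w\models T$. ∎

## 6 Conclusions

We have determined which logics of intuitionistic temporal Kripke frames can serve as the monotonic basis of temporal safe beliefs. For theories with finitely many atoms, they form the interval from $\mathrm{SB}$ to $\mathrm{THT}$. For arbitrary theories, they are the logics in this interval whose frames are all Noetherian. The logics $\mathrm{ITL}^e$, $\mathrm{ITL}^p$ and GTL lose equilibrium models in general, although the first two retain those of temporal logic programs.

Our treatment is semantic. We have not given a complete calculus for $\mathrm{SB}$, and we do not know whether it is decidable. A further question is whether a similar characterisation holds over dynamic topological systems.

## Appendix A Proofs

**Proof of Proposition 3.**

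*Item 1.* Take the chain $0\prec1\prec2\prec3$ with $S(0)=1$ and $S(1)=S(2)=S(3)=3$. It is not persistent, since $2\succ S(0)$ has no preimage. It satisfies (W1). The only instance of (W2) is $w=0$, $u=2$, for which $t=1$ and $k=0$ work.

Let $X$ be the logic of this frame and the THT frame. Then $\mathrm{SB}\subseteq X\subseteq\mathrm{THT}$ by Proposition 2, and $\mathbf{bd}_4\in X$. So Theorem 3(2) applies, while $\mathrm{ITL}^p\not\subseteq X$.

*Item 2.* Let $\varepsilon:=q\vee\neg q$ and $\beta:=p\vee(p\to\varepsilon)$, where $p,q$ occur in no $\mathbf{bd}_m$. Let $X$ be the logic of all persistent frames validating

$$\beta\vee\Diamond\Box\varepsilon\qquad\text{and}\qquad\bigcirc^m\Box\varepsilon\to(\beta\vee\mathbf{bd}_m)\quad(m\ge1).\tag{1}$$

The THT frame validates $\beta$, so $X\subseteq\mathrm{THT}$.

Let $x\prec y\prec z$ in an $X$-frame. Make $p$ true exactly on $\{t\mid t\succcurlyeq y\}$ and $q$ exactly on $\{t\mid t\succcurlyeq z\}$. Then $x\not\models\beta$, so $x\models\bigcirc^m\Box\varepsilon$ for some $m\ge1$. Hence $x\models\mathbf{bd}_m$ under every valuation of the remaining atoms, and the poset above $x$ has depth at most $m$. Thus all $X$-frames are Noetherian. They are also persistent, so Theorem 2 applies.

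It remains to find $X$-frames of unbounded depth. For $k\ge1$, take worlds $0,\dots,k^2$, with $S(a)=\min(a+1,k^2)$ and

$$a\preccurlyeq b\iff b=k^2\ \text{ or }\ (a\le b\text{ and }k\text{ divides }b-a).$$

The map $S$ is order preserving, and the longest chains have $k+1$ worlds. The frame is persistent: if $S(a)\preccurlyeq u$, a preimage of $u$ above $a$ is $k^2$ when $u=k^2$, and $u-1$ otherwise.

Every orbit reaches the maximal fixed point $k^2$, so $\Diamond\Box\varepsilon$ is valid. Suppose that $a\models\bigcirc^m\Box\varepsilon$ and $a\not\models\beta$. Then some $b\succ a$ falsifies $\varepsilon$. This $b$ is not $k^2$, so $b=S^{jk}(a)$ for some $j\ge1$, and necessarily $jk<m$. Hence $k+1\le m$, and $\mathbf{bd}_m$ is valid on the frame. So the frame validates (1). It refutes $\mathbf{bd}_k$, and therefore $\mathbf{bd}_k\notin X$.

*Item 3.* A weakest such logic $X$ would be contained in $\mathrm{ITL}^{\mathrm{BD}_n}$ for all $n\ge2$. On the frame $(\mathbb N,\le,\mathrm{id})$, a valuation of finitely many atoms is constant from some world on. So any formula refuted on this frame is refuted on a finite initial segment, which is a persistent frame of finite depth. Thus $(\mathbb N,\le,\mathrm{id})$ would be a non-Noetherian $X$-frame, contrary to Theorem 3(2). ∎

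**Proof of Proposition 5.** In each row, $\langle T,T\rangle$ witnesses consistency in all four logics. Only entailment needs to be checked.

*First row.* On persistent frames, $\bigcirc\neg\neg p$ implies $\neg\neg\bigcirc p$. Indeed, if $w\models\bigcirc\neg\neg p$ and $x\succcurlyeq w$, then some $u\succcurlyeq S(x)$ satisfies $p$, and $u$ has a preimage above $x$. In GTL the two formulas have the same value. This gives the positive entries.

For $\mathrm{ITL}^e$ we modify an example of Balbiani et al. (2020). Take worlds $w,v,u,z$, with $v\prec u$ as the only strict inequality. Put $S(w)=v$ and $S(v)=S(u)=S(z)=z$, and make $p$ true only at $u$. Then $w$ satisfies $B(\{\bigcirc p\})$ and $\neg\bigcirc p$. So it satisfies the formula, but not $\bigcirc p$.

*Second row.* The antecedent is valid in GTL and THT, which gives the positive entries.

For the negative entries, take worlds $(i,F)$, where $i\in\mathbb N$ and $F$ is a finite subset of $\mathbb N\times\{p,q\}$. Put $S(i,F)=(i+1,F)$, and let $(i,F)\preccurlyeq(j,F')$ iff $i=j$ and $F\subseteq F'$. This frame is persistent. Make $r\in\{p,q\}$ true at $(i,F)$ iff $(i,r)\in F$. Then $\neg\neg p$ and $\neg\neg q$ hold everywhere.

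For any $F$, choose a time $i$ that does not occur in $F$. Both $p\to q$ and $q\to p$ fail at $(i,F)$. Hence the antecedent fails at every $(0,F)$. So $(0,\emptyset)$ satisfies the formula and $B(T)$, but not $p$.

*Third row.* The THT entry follows from Lemma 3 and Theorem 3, and the GTL entry from the proof of Proposition 4.

For the other two entries we reuse a model that Cabalar et al. (2026) gave as a counterexample about consistency. Its worlds are $\mathbb N\times\mathbb N$, with $S(i,j)=(i+1,j)$, and with $(i,j)\preccurlyeq(i',j')$ iff $i=i'$ and $j\le j'$. The frame is persistent, and $p$ holds at $(i,j)$ iff $i<j$. A world $(i,j)$ falsifying $p$ lies below $(i,i+1)$, which satisfies $p$ and falsifies $\Box p$. By Observation 1, $(0,0)$ satisfies $\gamma_0$ and $B(\{p\}^\circ)$. It does not satisfy $p$. ∎
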